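\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\Gm}{\mathbf{\Gamma}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Exact Trade-off among Utility, Total Variation Leakage\\ and the Number of Training Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset of $n$ records is to be released under a limit on the total variation leakage about their latent private attributes. The joint distribution is unknown. The release mechanism holds $\lambda n$ training samples and must respect the limit for every distribution. For finite alphabets and per-letter distortion, the asymptotically optimal trade-off among utility, leakage and $\lambda$ is determined. It is shown that: i) for vanishing leakage, the optimum is a semidefinite program, obtained by adding one matrix inequality to the linear program of perfect privacy; ii) for every leakage level, the optimum is the value of a Gaussian program that involves no blocklength; iii) for almost every distribution, a finite $\lambda$ is as good as exact knowledge of the distribution. In contrast, fitting one kernel and applying it to each record cannot combine vanishing leakage with any utility at any finite $\lambda$.
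\end{abstract}

\section{Introduction}

An organization that publishes sanitized records seldom knows how the published attributes are related to the sensitive ones. What it has is a survey, in which both were recorded for a limited number of people. An error in estimating the relation is repeated in every published record, and an adversary can accumulate its effect. How large must the survey be, and what can be released when it is smaller?

In statistical privacy, the available data $Y$ is mapped to an output $U$ that should reveal little about a latent variable $X$. Most of the theory takes $p_{X,Y}$ as known. In \cite{Calmon}, leakage is defined through the gain of an inference attack, and in \cite{Funnel}, through mutual information. In \cite{PIC,Perfect}, disclosure under perfect privacy is characterized. In \cite{RG}, Rassouli and G\"und\"uz measure leakage by
\begin{equation}
T(X;U)\triangleq\delta(p_{X,U},p_Xp_U),
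\end{equation}
where $\delta$ is the total variation distance, and reduce the optimal trade-off to a linear program (LP). Their Remarks 7 and 8 ask what the trade-off becomes when the mechanism has only a limited number of samples, and how little information about $p_{X,Y}$ it needs.

Later work on unknown distributions fits a kernel $p_{U|Y}$ to $N$ samples and applies it to fresh records. In \cite{GAP}, the kernel is trained adversarially. In \cite{Diaz}, which is the closest work to ours, the empirical and true guarantees for one record are shown to differ by $O(1/\sqrt N)$, and kernels that protect a neighbourhood of the estimate are studied. In \cite{Grosse}, such kernels are designed for pointwise maximal leakage. These results bound the loss of particular methods. They do not determine the optimum over all mechanisms, or the leakage of a whole dataset.

We determine this optimum when $n$ records are released and $N/n\to\lambda$. First, we treat vanishing leakage, where the answer is a semidefinite program (SDP), and then an arbitrary leakage level. One scheme, which does not know the distribution, attains the optimum. Next, we show that the price of not knowing the distribution is zero beyond a finite $\lambda$, for almost every distribution. We also show that no fitted kernel achieves any utility with vanishing leakage at a finite $\lambda$.

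The idea is that the empirical correlation between $X^n$ and $U^n$ fluctuates even when the two are independent. Part of this fluctuation passes through $Y^n$, so the mechanism can suppress it and let its own estimation error take its place. Balancing assignments against observed covariates is familiar from balanced sampling \cite{Cube} and rerandomization \cite{Morgan}. We also use Le Cam's asymptotic theory \cite{vdV} and ideas from the comparison of Gaussian experiments \cite{Torgersen}. Reduction to sufficient statistics followed by Gaussian approximation is used in \cite{Amplify} for sample amplification, and local asymptotic normality is used in \cite{Synth} to choose the size of a synthetic release.

\textbf{Notations.} We write $[a:b]\triangleq\{a,\ldots,b\}$, $\otimes$ for the Kronecker product, $\preceq$ for the positive semidefinite order, and $\Rightarrow$ for weak convergence. The all-one vector of $\R^k$ is $\mathbf 1$, and its unit vectors are $\mathbf i_u$. A vector $\bphi\in\R^{kr}$ consists of blocks $\bphi_1,\ldots,\bphi_k\in\R^r$, and $\mathbf L\bphi\triangleq\sum_u\bphi_u$. For random elements, $\delta$ is the distance between their laws.

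\section{System model and preliminaries}

Let $\mathcal X=[0:r]$ with $r\geq1$, let $|\mathcal X|<|\mathcal Y|<\infty$,\footnote{If $|\mathcal Y|\leq|\mathcal X|$, then for almost every distribution the only perfectly private kernels are those that ignore $Y$. Our converses do not use the assumption $|\mathcal X|<|\mathcal Y|$.} and let $\mathcal U=[1:k]$. Fix a distortion $d:\mathcal Y\times\mathcal U\to[0,1]$. This covers error probability and, after scaling, squared error over a finite set of estimates.

The records $(X_i,Y_i)_{i\leq n}$ and the sample $S=(X_j',Y_j')_{j\leq N}$ are i.i.d. with an unknown probability mass function (pmf) $p$, and $N/n\to\lambda\in(0,\infty)$. A \textit{mechanism} is a randomized map from $(S,Y^n)$ to $U^n\in\mathcal U^n$. A \textit{scheme} is a sequence of mechanisms, one for each $n$. Its distortion is
\begin{equation*}
\bar d_n(p)\triangleq\frac1n\sum_{i=1}^n\E_p[d(Y_i,U_i)].
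\end{equation*}

\textbf{Definition 1.} A scheme is \textit{$\epsilon$-private} if $\limsup_n\sup_pT_p(X^n;U^n)\leq\epsilon$, where the supremum is over all pmfs on $\mathcal X\times\mathcal Y$.

Thus the adversary knows $p$ and the mechanism, but not the sample. The leakage is not divided by $n$. By the post-processing and linkage inequalities \cite[Theorem 3]{RG}, it bounds the leakage from any part of the release about any function of $X^n$.

Let $\mathbf e_1,\ldots,\mathbf e_r$ be the unit vectors of $\R^r$, and let $\mathbf e_0=\mathbf 0$. Write $p(y)$ for the marginal of $Y$. Let $\m,\C$ be the mean and covariance of $\mathbf e_X$, and let $\m_y,\C_y$ be its mean and covariance given $Y=y$. Define
\begin{equation*}
\bv_y\triangleq\m_y-\m,\qquad\V\triangleq\sum_yp(y)\bv_y\bv_y^T.
\end{equation*}
We call $p$ \textit{positive} if all its entries are positive, in which case $\C_y\succ0$. We call it \textit{regular} if also $\V\succ0$, i.e., if $\mathbf P_{X|Y}$ has rank $|\mathcal X|$. Regular pmfs form an open set of full Lebesgue measure.

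A \textit{kernel} $\W$ has columns $\w_y=\mathbf p_{U|y}$. Its output pmf is $\w\triangleq\sum_yp(y)\w_y$, and its distortion is $d_p(\W)\triangleq\sum_{y,u}p(y)w_y(u)d(y,u)$. The kernels that make $U$ independent of $X$ form the polytope
\begin{equation*}
\mathcal W_p\triangleq\Big\{\W:\sum_yp(y)\,\w_y\otimes\bv_y=\mathbf 0\Big\}.
\end{equation*}
The results are stated in terms of four $kr\times kr$ matrices:
\begin{gather}
\Gm(\w)\triangleq\diag(\w)\otimes\C,\qquad
\F(\W)\triangleq\sum_yp(y)\diag(\w_y)\otimes\C_y,\qquad
\B(\W)\triangleq\sum_yp(y)\diag(\w_y)\otimes\bv_y\bv_y^T,\nonumber\\
\Sg(\W)\triangleq\frac1\lambda\sum_yp(y)(\w_y-\w)(\w_y-\w)^T\otimes\C_y+\frac1{1+\lambda}\w\w^T\otimes\V.\label{Sigma}
\end{gather}
For $\W\in\mathcal W_p$, computing $\E[1\{U=u\}(\mathbf e_X-\m)(\mathbf e_X-\m)^T]$ in two ways gives
\begin{equation}\label{split}
\sum_yp(y)w_y(u)(\C_y+\bv_y\bv_y^T)=w(u)\C\quad\forall u,\qquad\text{i.e.,}\qquad\Gm(\w)=\F(\W)+\B(\W).
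\end{equation}
Here $\Gm$ is the fluctuation that the adversary expects under independence, $\F$ is the part that the mechanism cannot influence, and $\B$ is the part that it can. The matrix $\Sg$ will be the covariance of the estimation error.

For any mechanism, let $n_{yu}$ count the indices with $(Y_i,U_i)=(y,u)$. Put $\mathbf n_y=(n_{yu})_u$, $n_y=\sum_un_{yu}$ and $\mathbf c=\sum_y\mathbf n_y$. The empirical kernel $\W_n$ has columns $\mathbf n_y/n_y$, chosen arbitrarily if $n_y=0$. Define
\begin{equation}\label{Z}
Z_n\triangleq\frac1{\sqrt n}\sum_i\mathbf i_{U_i}\otimes(\mathbf e_{X_i}-\m)=\frac1{\sqrt n}\sum_y\mathbf n_y\otimes\bv_y+H_n,\qquad
H_n\triangleq\frac1{\sqrt n}\sum_i\mathbf i_{U_i}\otimes(\mathbf e_{X_i}-\m_{Y_i}),
\end{equation}
with all moments taken under the true pmf. Let $\tilde Z_n$ be $Z_n$ with $X^n$ replaced by an independent copy $\tilde X^n$. By data processing,
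\begin{equation}\label{dpi}
\delta\big((\mathbf c/n,Z_n),(\mathbf c/n,\tilde Z_n)\big)\leq T_p(X^n;U^n).
\end{equation}
Given $(S,Y^n,U^n)$, both $H_n$ and $\tilde Z_n$ are normalized sums of independent, centred, bounded vectors. Their conditional characteristic functions are therefore within $O(n^{-1/2})$ of the Gaussian ones with the same covariances. This has the following consequence.

\textbf{Fact 1.} Let the true pmf tend to a positive $p$. Suppose $(H_n,\tilde Z_n)$ converges weakly to $(H,\tilde Z)$, jointly with statistics of $(S,Y^n,U^n)$ that include $\W_n\Rightarrow\W$. Then, given the limits of these statistics, $H\sim\N(0,\F(\W))$ and $\tilde Z\sim\N(0,\Gm(\w))$.

\section{The optimal utility-privacy-sample trade-off}

We begin with vanishing leakage, where the solution is most explicit. Define
\begin{equation}\label{sdp}
D_p(\lambda)\triangleq\min\big\{d_p(\W):\ \W\in\mathcal W_p,\ \ \Sg(\W)\preceq\B(\W)\big\}.
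\end{equation}
Kernels that ignore $Y$ are feasible. The matrix $\B(\W)$ is linear in $\W$, and $\Sg(\W)=\mathbf M\mathbf M^T$ for a matrix $\mathbf M$ that is linear in $\W$. By a Schur complement, (\ref{sdp}) is an SDP of size polynomial in the alphabet sizes.

\textbf{Theorem 1.} i) There is a $0$-private scheme with $\bar d_n(p)\to D_p(\lambda)$ for every regular $p$.

ii) Every $0$-private scheme satisfies $\liminf_n\bar d_n(p)\geq D_p(\lambda)$ for every positive $p$.

\begin{proof}
We prove ii) here. Part i) is derived after Theorem 2.

Fix a positive $p$. Take a subsequence along which $\bar d_n(p)$ tends to its lower limit and $\E\W_n\to\bar\W$. That lower limit is $d_p(\bar\W)$, so it suffices to show that $\bar\W$ is feasible. By (\ref{dpi}), $Z_n$ is tight. Since $H_n$ is also tight, so is $n^{-1/2}\sum_y\mathbf n_y\otimes\bv_y$. Dividing by $\sqrt n$ shows that every weak limit of $\W_n$ lies in $\mathcal W_p$. Hence $\bar\W\in\mathcal W_p$.

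Fix $\bphi\in\R^{kr}$. With moments taken under $p$, define
\begin{equation*}
\Psi_n=\frac{\bphi^T}{\sqrt n}\sum_y\mathbf n_y\otimes\bv_y,\qquad
h_\W(x,y)=\bphi^T\big((\w_y-\w)\otimes(\mathbf e_x-\m_y)\big),\qquad
g_\W(y)=\bphi^T(\w\otimes\bv_y).
\end{equation*}
Then $\E[h_\W|Y]=0$, $\E g_\W=0$, and $\bphi^T\Sg(\W)\bphi=\E h_\W^2/\lambda+\E g_\W^2/(1+\lambda)$.

Let $s(x,y)$ have mean zero under $p$, and put $\bar s(y)=\E[s|Y=y]$. For $t\in\R$, consider the pmf $p_{n,t}=p\cdot(1+ts/\sqrt n)$. The log-likelihood ratio of $(S,Y^n,U^n)$ under $p_{n,t}$ against $p$ is $t\Lambda_n-t^2J/2+o_P(1)$, where
\begin{equation*}
\Lambda_n=\frac1{\sqrt n}\Big(\sum_js(X_j',Y_j')+\sum_i\bar s(Y_i)\Big)\Rightarrow\N(0,J),\qquad
J=\lambda\E(s-\bar s)^2+(1+\lambda)\E\bar s^2.
\end{equation*}
Along a further subsequence, $(\W_n,\Psi_n,\Lambda_n)\Rightarrow(\W,\Psi,\Lambda)$ under $p$. By Le Cam's third lemma \cite[Lemma 6.4 and Theorem 6.6]{vdV}, the limit law under $p_{n,t}$ is this law reweighted by $e^{t\Lambda-t^2J/2}$.

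Under $p_{n,t}$, the vectors $\m_y$ and $\m$ move by $t\dot\m_y/\sqrt n$ and $t\dot\m/\sqrt n$ to first order, where
\begin{equation*}
\dot\m_y=\E[s\cdot(\mathbf e_X-\m_y)|Y=y],\qquad\dot\m=\sum_yp(y)\dot\m_y+\E[\bar s(Y)\bv_Y].
\end{equation*}
Therefore, by (\ref{Z}), $\bphi^TZ_n\Rightarrow\Psi+t\gamma(\W)+\bphi^TH$ under $p_{n,t}$, where
\begin{equation*}
\gamma(\W)=\bphi^T\sum_yp(y)\w_y\otimes(\dot\m_y-\dot\m)=\E_{X,Y}[s\cdot(h_\W-g_\W)]
\end{equation*}
is linear in $\W$. By (\ref{dpi}), this limit has the same law as $\bphi^T\tilde Z$. By Fact 1, $\bphi^T\tilde Z$ and $\bphi^TH$ are conditionally centred Gaussians with bounded variances. Thus $\Psi$ is square integrable. Comparing means for all $t$, and second moments at $t=0$, gives
\begin{gather}
\E\big[(\Psi+t\gamma(\W))e^{t\Lambda-t^2J/2}\big]=0\quad\forall t,\label{first}\\
\E\Psi^2=\bphi^T\E[\Gm(\w)-\F(\W)]\bphi=\bphi^T\B(\bar\W)\bphi,\label{second}
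\end{gather}
where (\ref{second}) uses (\ref{split}). Since $\Psi$ is square integrable and $\Lambda$ is Gaussian, (\ref{first}) may be differentiated at $t=0$. This yields
\begin{equation}\label{cr}
\E[\Psi\Lambda]=-\gamma(\bar\W).
\end{equation}
Choose $s=h_{\bar\W}/\lambda-g_{\bar\W}/(1+\lambda)$. Then $\gamma(\bar\W)=J=\bphi^T\Sg(\bar\W)\bphi$. The Cauchy--Schwarz inequality in (\ref{cr}) gives $J^2\leq J\,\E\Psi^2$. Hence $\bphi^T\Sg(\bar\W)\bphi\leq\bphi^T\B(\bar\W)\bphi$ for every $\bphi$.
\end{proof}

\textbf{Remark 1.} Suppose $p$ is positive but not regular, and take $\mathbf a\neq\mathbf 0$ with $\V\mathbf a=\mathbf 0$. Testing $\Sg\preceq\B$ on $\mathbf i_u\otimes\mathbf a$ forces $\w_y=\w$ for all $y$, so nothing useful can be released. This applies even when $X$ and $Y$ are independent. The mechanism needs some dependence in order to cancel its estimation error.

For general $\epsilon$, let $\bar\R^{kr}=\R^{kr}\cup\{\infty\}$ be the one-point compactification, with $\infty+\mathbf z=\infty$.

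\textbf{Definition 2.} A \textit{design} for $p$ is a random triple $(\W,\xi,\sigma)$, where $\W$ is a kernel, $\xi\in\bar\R^{kr}$ and $\sigma\sim\N(0,\frac\lambda{1+\lambda}\V)$, such that almost surely
\begin{equation}\label{design}
\xi=\infty,\qquad\text{or}\qquad\W\in\mathcal W_p\ \text{ and }\ \mathbf L\xi=\sigma.
\end{equation}
Given the triple, draw $G\sim\N(0,\F(\W)+\Sg(\W))$ and $G_0\sim\N(0,\Gm(\w))$. The \textit{leakage} of the design is
\begin{equation*}
\ell\triangleq\delta\big((\w,\xi+G),(\w,G_0)\big).
\end{equation*}

The vector $\xi$ is the part of $Z_n$ that the mechanism steers. Its block sum $\sigma$ is dictated by the data, and $\xi=\infty$ stands for giving up privacy. Define
\begin{equation}\label{gp}
D_p(\lambda,\epsilon)\triangleq\min\big\{\E\,d_p(\W):\ (\W,\xi,\sigma)\text{ is a design for }p\text{ with }\ell\leq\epsilon\big\}.
\end{equation}
The constraint $\ell\leq\epsilon$ is equivalent to
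\begin{equation}\label{dual}
\E\big[f(\w,\xi+G)-f(\w,G_0)\big]\leq\epsilon\qquad\text{for all continuous }f\text{ with values in }[0,1].
\end{equation}
Hence (\ref{gp}) is an LP over probability measures on a space whose dimension does not depend on $n$. The next theorem is proved in Appendices \ref{appA}--\ref{appC}.

\textbf{Theorem 2.} Let $\lambda\in(0,\infty)$ and $\epsilon\in[0,1]$.

i) There is an $\epsilon$-private scheme with $\bar d_n(p)\leq D_p(\lambda,\epsilon)+o(1)$, uniformly on every compact set of regular pmfs.

ii) Every $\epsilon$-private scheme satisfies $\limsup_n\bar d_n(p)\geq D_p(\lambda,\epsilon)$ for Lebesgue-almost every $p$.

To obtain Theorem 1 i), let $\W$ be feasible in (\ref{sdp}), draw $\xi\sim\N(0,\B(\W)-\Sg(\W))$, and set $\sigma=\mathbf L\xi$. Since $\mathbf L\B\mathbf L^T=\V$ and $\mathbf L\Sg\mathbf L^T=\V/(1+\lambda)$, this is a design. By (\ref{split}), its leakage is zero, so $D_p(\lambda,0)\leq D_p(\lambda)$. Theorem 2 i) and Theorem 1 ii) now give Theorem 1 i). They also give $D_p(\lambda,0)=D_p(\lambda)$ for regular $p$.

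\textbf{Remark 2.} By Lemma 1 in Appendix \ref{appA}, $D_p(\lambda,\epsilon)$ is lower semicontinuous in $p$. Thus Theorem 2 ii) gives a local minimax bound at every positive $p_0$: each neighbourhood $O$ of $p_0$ satisfies $\sup_{p\in O}\limsup_n\bar d_n(p)\geq D_{p_0}(\lambda,\epsilon)$.

\section{The price of not knowing the distribution}

\subsection{A finite sampling rate suffices}

Let $D_p^\infty\triangleq\min_{\W\in\mathcal W_p}d_p(\W)$ and $D_p^{\min}\triangleq\min_\W d_p(\W)$. When $p$ is known, the asymptotically optimal distortion at leakage $\epsilon$ is
\begin{equation}\label{known}
(1-\epsilon)D_p^\infty+\epsilon D_p^{\min}.
\end{equation}
Indeed, (\ref{Z}) and (\ref{dpi}) show that any weak limit of $\W_n$ lies outside $\mathcal W_p$ with probability at most $\epsilon$. Conversely, (\ref{known}) is attained by choosing at random which of the two optimal kernels to apply to the whole dataset.

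Let $\rho^2$ be the smallest eigenvalue of $\C^{-1}\V$, i.e., the smallest principal inertia component of $p$ \cite{PIC}.

\textbf{Theorem 3.} i) For every regular $p$, whatever the alphabet sizes,
\begin{equation*}
0\leq D_p(\lambda,\epsilon)-\big[(1-\epsilon)D_p^\infty+\epsilon D_p^{\min}\big]\leq\frac{1-\epsilon}{\lambda\rho^2}.
\end{equation*}

ii) For almost every $p$ there is $\lambda_0<\infty$, independent of $\mathcal U$, $d$ and $\epsilon$, such that $D_p(\lambda,\epsilon)$ equals (\ref{known}) for all $\lambda\geq\lambda_0$.

\begin{proof}
Every design has $\Pr\{\xi=\infty\}\leq\ell$, which gives the lower bound. The leakage is convex in the law of the design. Mixing a zero-leakage design with one that has $\xi=\infty$ therefore gives $D_p(\lambda,\epsilon)\leq(1-\epsilon)D_p(\lambda)+\epsilon D_p^{\min}$. It remains to bound $D_p(\lambda)$.

Let $\W\in\mathcal W_p$. Write $\bphi_u=\mathbf a+\boldsymbol\psi_u$ with $\sum_uw(u)\boldsymbol\psi_u=\mathbf 0$. Then $\sum_u(w_y(u)-w(u))\bphi_u=\sum_uw_y(u)\boldsymbol\psi_u$, and
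\begin{equation}\label{crude}
\lambda\,\bphi^T\Sg\bphi\leq\boldsymbol\psi^T\F\boldsymbol\psi+\mathbf a^T\V\mathbf a\leq\boldsymbol\psi^T\Gm\boldsymbol\psi+\mathbf a^T\C\mathbf a=\bphi^T\Gm\bphi,
\end{equation}
where the first step is Jensen's inequality and the second follows from (\ref{split}) and $\V\preceq\C$. Hence $\W$ is feasible in (\ref{sdp}) whenever $\B(\W)\succeq\Gm(\w)/\lambda$.

For i), we may assume $t\triangleq1/(\lambda\rho^2)\leq1$. Replace each column of an optimal kernel in $\mathcal W_p$ by $(1-t)\w_y+t\w$. The new kernel is in $\mathcal W_p$, has distortion at most $D_p^\infty+t$, and satisfies $\B\succeq t\diag(\w)\otimes\V\succeq\Gm(\w)/\lambda$.

For ii), note that the determinant of any $r$ of the vectors $\bv_y$ is a nonzero rational function of $p$. So, for almost every $p$, any $r$ of them are linearly independent. A pmf $q$ with $\sum_yq(y)\bv_y=\mathbf 0$ then has more than $r$ atoms, and $\sum_yq(y)\bv_y\bv_y^T\succ0$. By compactness, these matrices are all at least $\kappa\C$ for some $\kappa>0$. Taking $q=p_{Y|u}$ gives $\B(\W)\succeq\kappa\Gm(\w)$ for every $\W\in\mathcal W_p$. Thus $\lambda_0=1/\kappa$ works.
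\end{proof}

\subsection{Fitted kernels and public samples}

The scheme of Theorem 1 encodes the records jointly and keeps the sample secret. The next result shows what happens if it is replaced by one fitted kernel, or if the sample is disclosed.

\textbf{Theorem 4.} Suppose that a $0$-private scheme satisfies one of the following conditions:

a) it computes a kernel $\hat\W$ from $S$ and applies it independently to each $Y_i$;

b) it remains private when the sample is disclosed, i.e., $\sup_pT_p(X^n;U^n,S)\to0$.

\noindent Then $\liminf_n\bar d_n(p)\geq\min_u\E_p[d(Y,u)]$ for every positive $p$ and every finite $\lambda$. That is, the scheme is no better than a constant output.

\begin{proof}
In the proof of Theorem 1, choose $s=h_{\bar\W}$. Then $\bar s=0$, so $\Lambda_n$ is a function of $S$, and (\ref{cr}) reads $\E[\Psi\Lambda]=-\E h_{\bar\W}^2$. It suffices to show that $\E[\Psi\Lambda]=0$. For then $h_{\bar\W}=0$ for every $\bphi$, and all the columns of $\bar\W$ coincide.

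Under a), let $b_n=\E[\Psi_n|S]$. Given $S$, the difference $\Psi_n-b_n$ is a normalized sum of bounded, centred i.i.d. terms with variance $\bphi^T\B(\hat\W)\bphi-b_n^2/n$. Hence $b_n$ is tight. Moreover, $\W_n-\hat\W\to0$ in probability. Along a subsequence we get $\Psi=b+\Psi'$, where $\Psi'\sim\N(0,\bphi^T\B(\W)\bphi)$ given $(b,\W,\Lambda)$. By (\ref{second}), $\E b^2=0$. Hence $\E[\Psi\Lambda]=0$.

Under b), $(Z_n,\Lambda_n)$ and $(\tilde Z_n,\Lambda_n)$ have the same weak limit under $p$. By Fact 1,
\begin{equation*}
\E[\Psi\Lambda]=\E[(\Psi+\bphi^TH)\Lambda]=\E[\bphi^T\tilde Z\,\Lambda]=0.\qedhere
\end{equation*}
\end{proof}

\section{Numerical results}

Let $Y=(A,M)$, where $A$ is a uniform bit and $M$ is uniform on $[1:k]$, $k\geq2$. Let $X$ be a bit that equals $A$ with probability $(1+\rho)/2$, where $0<\rho<1$, and let $M$ be independent of $(X,A)$. The distortion is $1\{U\neq M\}$. If $p$ were known, $M$ could be released intact. Here $r=1$, $v_y=\pm\rho/2$ and $C_y=(1-\rho^2)/4$.

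The program (\ref{sdp}) is convex. It is invariant under flipping $A$ and under permuting $M$ and $U$ together. We may therefore take $\w_y=\theta\,\mathbf i_M+(1-\theta)\mathbf 1/k$, for which
\begin{equation*}
\B=\frac{\rho^2}{4k}\mathbf I,\qquad
\Sg=\frac{(1-\rho^2)\theta^2}{4k\lambda}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^T}k\Big)+\frac{\rho^2}{4k(1+\lambda)}\cdot\frac{\mathbf 1\mathbf 1^T}k.
\end{equation*}
The constraint $\Sg\preceq\B$ becomes $\theta^2\leq\lambda/\lambda^*$, and so
\begin{equation}
D_p(\lambda)=\Big(1-\frac1k\Big)\Big(1-\sqrt{\lambda/\lambda^*}\Big)^+,\qquad\lambda^*\triangleq\frac{1-\rho^2}{\rho^2}.
\end{equation}
The critical rate does not depend on $k$. When $\rho^2>1/2$, it is less than one sample per released record.

For $\lambda<\lambda^*$, we can also find the least $\epsilon$ with $D_p(\lambda,\epsilon)=0$. Zero distortion forces $\w_y=\mathbf i_M$. On the subspace orthogonal to $\mathbf 1$, the covariance of $G$ is then $\nu\triangleq(1-\rho^2)(1+1/\lambda)>1$ times that of $G_0$. By Anderson's inequality \cite{Anderson}, a shift cannot increase the probability that a centred Gaussian gives to a centred ball. Hence the leakage is at least
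\begin{equation}
\epsilon^*(\lambda)=\delta\big(\N(0,\nu\mathbf I_{k-1}),\N(0,\mathbf I_{k-1})\big).
\end{equation}
The choice $\xi=\sigma\mathbf 1/k$ attains this value, because it makes the two laws agree exactly in the direction of $\mathbf 1$. Time-sharing between vanishing leakage and full disclosure would need $\epsilon=1$, so it is not optimal in (\ref{gp}). For $k=2$ and $\rho^2=1/2$, the values are as follows.
\begin{center}
\begin{tabular}{l|cccc}
Samples per record, $\lambda$&$1/16$&$1/4$&$1/2$&$\geq1$\\\hline
Least error probability with vanishing leakage&$0.375$&$0.250$&$0.146$&$0$\\
Least leakage with vanishing error probability&$0.47$&$0.22$&$0.10$&$0$
\end{tabular}
\end{center}

\section{Conclusions}

The trade-off under total variation leakage has been determined for a mechanism that knows the source only through samples. We have shown that i) for vanishing leakage it is an SDP; ii) for general leakage it is a Gaussian program; and iii) for almost every source, finitely many samples per record are as good as knowing the distribution, although no fitted kernel achieves this. The results are asymptotic and concern fixed finite alphabets and per-letter distortions. Convergence rates, and the block utility $I(Y^n;U^n)$, are not addressed.

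\appendices
\section{Auxiliary lemmas}\label{appA}

\textbf{Lemma 1.} For positive $p$, the minimum in (\ref{gp}) is attained and is lower semicontinuous in $p$.

\begin{proof}
The feasible set is nonempty, by the Gaussian design given after Theorem 2. Let $p_j\to p$, and take designs for $p_j$ with leakage at most $\epsilon$. Their laws are tight, so a subsequence converges weakly. The set of $(p,\W,\xi,\sigma)$ satisfying (\ref{design}) is closed, so the limit is a design for $p$. The objective and the left side of (\ref{dual}) are expectations of bounded continuous functions of $(p,\W,\xi)$. Both therefore pass to the limit.
\end{proof}

Call a design \textit{smooth} if two conditions hold. First, all entries of $\W$ are bounded below by a positive constant. Second, the conditional law $\mu_{\mathbf z}$ of $(\W,\xi^\circ)$ given $\sigma=\mathbf z$, where $\xi^\circ\triangleq\xi-\w\otimes\sigma$, is continuous in $\mathbf z$ in total variation.

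\textbf{Lemma 2.} Let $p$ be regular and $\eta\in(0,1)$. Every design can be replaced by a smooth one while increasing the leakage and the distortion by at most $\eta$ each.

\begin{proof}
Let $\mathbf K=(1-\eta)\mathbf I+\eta\mathbf 1\mathbf 1^T/k$ and $\tilde{\mathbf K}=\mathbf K\otimes\mathbf I_r$. For a pmf $\mathbf a$, put
\begin{equation*}
\mathbf\Omega(\mathbf a)=\diag(\mathbf K\mathbf a)-\mathbf K\diag(\mathbf a)\mathbf K^T.
\end{equation*}
This matrix is linear in $\mathbf a$ and positive semidefinite, and $\mathbf\Omega(\mathbf a)\mathbf 1=\mathbf 0$. Replace $\W$ by $\mathbf K\W$ and $\xi$ by $\tilde{\mathbf K}\xi+\zeta$, keeping $\infty$ fixed, where conditionally on the triple
\begin{equation*}
\zeta\sim\N\Big(0,\sum_yp(y)\mathbf\Omega(\w_y)\otimes\bv_y\bv_y^T\Big).
\end{equation*}
Since $\mathbf L\tilde{\mathbf K}=\mathbf L$ and $\mathbf L\zeta=\mathbf 0$, this is a design. Its kernel entries are at least $\eta/k$, and its distortion is larger by at most $\eta$. Direct computation gives
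\begin{gather*}
\Sg(\mathbf K\W)=\tilde{\mathbf K}\Sg(\W)\tilde{\mathbf K}^T,\qquad
\Gm(\mathbf K\w)=\tilde{\mathbf K}\Gm(\w)\tilde{\mathbf K}^T+\mathbf\Omega(\w)\otimes\C,\\
\F(\mathbf K\W)=\tilde{\mathbf K}\F(\W)\tilde{\mathbf K}^T+\sum_yp(y)\mathbf\Omega(\w_y)\otimes\C_y.
\end{gather*}
For $\W\in\mathcal W_p$, (\ref{split}) gives $\sum_yp(y)\mathbf\Omega(\w_y)\otimes(\C_y+\bv_y\bv_y^T)=\mathbf\Omega(\w)\otimes\C$. Hence both new laws in Definition 2 arise from the old ones through the same channel,
\begin{equation*}
(\w,\mathbf z)\mapsto\big(\mathbf K\w,\ \tilde{\mathbf K}\mathbf z+\N(0,\mathbf\Omega(\w)\otimes\C)\big).
\end{equation*}
The leakage therefore does not increase.

Now start from the new design, and let $\sigma''$ be an independent copy of $\sigma$. Put $\sigma'=\sqrt{1-t^2}\,\sigma+t\sigma''$ and $\xi'=\xi+\w\otimes(\sigma'-\sigma)$. Then $(\W,\xi',\sigma')$ is a design with the same $\xi^\circ$. Since $\F(\W)\succ0$, dominated convergence shows that $\delta((\w,\xi'+G),(\w,\xi+G))\leq\eta$ for small $t>0$. Given $\sigma'=\mathbf z$, the vector $\sigma$ has the nondegenerate law $\N(\sqrt{1-t^2}\,\mathbf z,\frac{t^2\lambda}{1+\lambda}\V)$, which is continuous in $\mathbf z$ in total variation. As $(\W,\xi^\circ)-\sigma-\sigma'$ is a Markov chain, the design is smooth.
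\end{proof}

We next introduce the estimates. Let $N_y$ count the occurrences of $y$ in the sample, and let $\hat\m_y$ be the average of $\mathbf e_{X_j'}$ over these occurrences (zero if $N_y=0$). Put
\begin{gather*}
\hat p(y)=\frac{N_y+n_y}{N+n},\qquad
\hat\bv_y=\hat\m_y-\sum_{y'}\hat p(y')\hat\m_{y'},\qquad
\Delta_{n,y}=\sqrt n(\bv_y-\hat\bv_y),\\
\xi_n=\frac1{\sqrt n}\sum_y\mathbf n_y\otimes\hat\bv_y,\qquad
\sigma_n=\mathbf L\xi_n=\frac1{\sqrt n}\sum_yn_y\hat\bv_y.
\end{gather*}
Note that $\sigma_n$ depends only on $(S,Y^n)$. By (\ref{Z}),
\begin{equation}\label{dec}
Z_n=\xi_n+\sum_y\frac{\mathbf n_y}n\otimes\Delta_{n,y}+H_n.
\end{equation}
For positive $p$, take independent $\Theta_y\sim\N(0,\frac{\C_y}{\lambda p(y)})$ and $\Theta\sim\N(0,\frac\V{1+\lambda})$, and set $\Delta_y=\Theta_y-\sum_{y'}p(y')\Theta_{y'}-\Theta$. For every fixed kernel,
\begin{equation}\label{err}
\sum_yp(y)\w_y\otimes\Delta_y=\sum_yp(y)(\w_y-\w)\otimes\Theta_y-\w\otimes\Theta\ \sim\ \N(0,\Sg(\W)).
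\end{equation}
Let $\pi$ be the prior under which $p_Y$ and the pmfs $p_{X|y}$ are independent and uniform on their simplices. It has the same null sets as Lebesgue measure.

\textbf{Lemma 3.} Let $p$ be positive.

i) If the true pmfs tend to $p$, then $(\sigma_n,\Delta_n)\Rightarrow(\sigma,\Delta)$, where $\sigma\sim\N(0,\frac\lambda{1+\lambda}\V)$ is independent of $\Delta$.

ii) Under the prior $\pi$, consider any sequence of data $(S,Y^n)$ whose empirical pmfs tend to $p$ and $p_Y$. Along it, the posterior law of $\Delta_n$ converges weakly to the law of $\Delta$.

\begin{proof}
With the moments and $p(y)$ taken under the true pmf, put $\Theta_{n,y}=\sqrt n(\m_y-\hat\m_y)$ and $\Theta_n=\sqrt n\sum_y(p(y)-\hat p(y))\hat\bv_y$. Then, exactly,
\begin{equation*}
\Delta_{n,y}=\Theta_{n,y}-\sum_{y'}p(y')\Theta_{n,y'}-\Theta_n,\qquad
\sigma_n=\frac{N\sqrt n}{N+n}\sum_y\Big(\frac{n_y}n-\frac{N_y}N\Big)\hat\bv_y.
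\end{equation*}
For i), the pooled frequencies $\hat p(y)$ are uncorrelated with the differences $n_y/n-N_y/N$. Given all the $Y$-values, the $\Theta_{n,y}$ with $N_y>0$ are independent and centred, with covariances $n\C_y/N_y$. The claim follows from the central limit theorem (CLT) and $\hat\bv_y\to\bv_y$.

For ii), the posteriors of $p_Y$ and of the $p_{X|y}$ are independent Dirichlet laws. Their parameters are one plus the pooled counts of $Y$, and one plus the sample counts of $(X,Y)$, respectively. Write each as a normalized vector of independent gamma variables. The CLT then gives $(\Theta_n,(\Theta_{n,y})_y)\Rightarrow(\Theta,(\Theta_y)_y)$.
\end{proof}

\textbf{Lemma 4.} Let the true pmfs tend to a positive $p$. Condition on $(S,Y^n,U^n)$, along a sequence with $n_{yu}/n\to p(y)w_y(u)>0$ for all $y,u$. Let $R$ be independent and uniform on $[0,1)^{kr}$. Then $H_n+R/\sqrt n$ converges in total variation to $\N(0,\F(\W))$. Similarly, $\tilde Z_n+R/\sqrt n$ converges in total variation to $\N(0,\Gm(\w))$ whenever $\mathbf c/n\to\w>0$.

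\begin{proof}
Fix one symbol $y$. The terms of $H_n$ with $Y_i=y$ form $k$ independent, centred and scaled multinomial vectors. After $R/\sqrt n$ is added, their density converges pointwise to a nondegenerate Gaussian density, by Stirling's formula. By Scheff\'e's lemma, it converges in $L^1$. The remaining terms are independent of these and converge weakly to a Gaussian. Convolution with a fixed Gaussian density turns weak convergence into $L^1$ convergence. This proves the first claim. The second needs only the multinomial step.
\end{proof}

\section{Proof of Theorem 2: achievability}\label{appB}

\textit{Step 1: a local scheme.} Fix a regular $p_0$ and $\eta\in(0,1)$. By Lemmas 1 and 2, there is a smooth design for $p_0$ with leakage $\ell\leq\epsilon+\eta$ and distortion at most $D_{p_0}(\lambda,\epsilon)+\eta$.

The mechanism computes $\sigma_n$ and draws $(\W,\xi^\circ)\sim\mu_{\sigma_n}$. It sets $\w=\sum_yp_0(y)\w_y$ and $\xi=\xi^\circ+\w\otimes\sigma_n$. It fixes the output counts as $c_u=\lfloor nw(u)\rfloor$ for $u<k$, with $c_k$ the remainder. It then computes
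\begin{gather*}
\mathbf a_y^0=n_y\Big(\w_y-\sum_{y'}\frac{n_{y'}}n\w_{y'}+\frac{\mathbf c}n\Big),\qquad
\mathbf b=\frac\xi{\sqrt n}-\frac1n\sum_y\mathbf a_y^0\otimes\hat\bv_y,\\
a_{yu}=a_{yu}^0+n_y\,\mathbf b_u^T\hat\V^{-1}(\hat\bv_y-\bar\bv),
\end{gather*}
where $\bar\bv$ and $\hat\V$ are the mean and covariance of $\hat\bv_y$ under the weights $n_y/n$. If $\xi=\infty$, it uses $\mathbf b=\mathbf 0$ instead.

In both cases $\mathbf L\mathbf b=\mathbf 0$, so the array $(a_{yu})$ has row sums $n_y$ and column sums $c_u$. If $\xi\neq\infty$, it also satisfies
\begin{equation}\label{steer}
\frac1{\sqrt n}\sum_y\mathbf a_y\otimes\hat\bv_y=\xi.
\end{equation}
Round down the entries outside the last row and column, and fill in the others from the margins. This gives integers $n_{yu}=a_{yu}+O(1)$. If $\hat\V$ is singular or some $n_{yu}$ is negative, use any nonnegative integer array with these margins. Finally, output a uniformly random $U^n$ whose joint counts with $Y^n$ are $(n_{yu})$.

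\textit{Step 2: analysis near $p_0$.} Let the true pmfs be any sequence $p_n\to p_0$. By Lemma 3 i) and Skorokhod's representation, we may assume that $(\sigma_n,\Delta_n)\to(\sigma,\Delta)$ and $n_y/n\to p_0(y)$ almost surely. Then $\delta(\mu_{\sigma_n},\mu_\sigma)\to0$.

Fix a value of $(\W,\xi^\circ)$. If $\xi^\circ\neq\infty$, then $\mathbf b\to\mathbf 0$ because $\W\in\mathcal W_{p_0}$. Also, $\hat\V$ tends to the positive definite matrix $\V$ of $p_0$. Hence, in both cases, $n_{yu}/n\to p_0(y)w_y(u)>0$, and the fallback array is eventually not used. It follows that $\bar d_n(p_n)\to\E\,d_{p_0}(\W)$.

If $\xi^\circ\neq\infty$, then (\ref{steer}) gives $\xi_n\to\xi^\circ+\w\otimes\sigma$. By (\ref{dec}) and Lemma 4, the conditional law of $Z_n+R/\sqrt n$ converges in total variation to
\begin{equation*}
\N\Big(\xi^\circ+\w\otimes\sigma+\sum_yp_0(y)\w_y\otimes\Delta_y,\ \F(\W)\Big).
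\end{equation*}
Let $P_n$ be the law of $(\w,Z_n+R/\sqrt n)$, and let $P_n'\leq P_n$ be its part on the event $\{\xi^\circ\neq\infty\}$. Let $P'$ be the corresponding part of the law of $(\w,\xi+G)$ in the design. Integrate first over $(\W,\xi^\circ)$ and then over the data. Since $\Delta$ is independent of $\sigma$, (\ref{err}) and dominated convergence give $P_n'\to P'$ in total variation. In the same way, the law $Q_n$ of $(\w,\tilde Z_n+R/\sqrt n)$ converges in total variation to the law $Q$ of $(\w,G_0)$.

The laws of $(X^n,U^n,\w)$ and $(\tilde X^n,U^n,\w)$ are invariant under permuting the positions. Given $\w$ and the joint counts of the two sequences, both are therefore uniform on the same set. Moreover, $\w$ determines $\mathbf c$, and these counts can be recovered from $\mathbf c$ and $Z_n+R/\sqrt n$ by taking integer parts. Consequently,
\begin{equation*}
T_{p_n}(X^n;U^n)\leq\delta(P_n,Q_n)\leq\sup_{\mathcal A}\big(Q_n(\mathcal A)-P_n'(\mathcal A)\big)\to\sup_{\mathcal A}\big(Q(\mathcal A)-P'(\mathcal A)\big)=\ell,
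\end{equation*}
where the last equality holds because $Q$ puts no mass at $\infty$.

The sequence $p_n\to p_0$ was arbitrary. Hence there are an open neighbourhood $O$ of $p_0$ and an integer $n_0$ such that, for all $p\in O$ and $n\geq n_0$,
\begin{equation}\label{loc}
T_p(X^n;U^n)\leq\epsilon+2\eta,\qquad\bar d_n(p)\leq D_{p_0}(\lambda,\epsilon)+2\eta\leq D_p(\lambda,\epsilon)+3\eta.
\end{equation}
The last inequality follows from Lemma 1, after shrinking $O$ within the regular set.

\textit{Step 3: one scheme for all pmfs.} Cover a compact set $\mathcal K$ of regular pmfs by finitely many such neighbourhoods $O_j$, $j\geq1$. Choose a continuous partition of unity $(\chi_j)_{j\geq0}$ on the whole simplex, with $\chi_0=0$ on $\mathcal K$ and $\chi_j=0$ outside $O_j$ for $j\geq1$. Let $\hat p_S$ be the empirical pmf of the sample. With probability $\chi_j(\hat p_S)$, run the $j$-th local scheme, where $j=0$ means a constant output.

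By uniform continuity,
\begin{equation*}
\tau_n\triangleq\sup_p\E_p\sum_j|\chi_j(\hat p_S)-\chi_j(p)|\to0.
\end{equation*}
Selecting $j$ independently of the data, with probabilities $\chi_j(p)$, changes the joint law by at most $\tau_n$. It therefore changes the leakage by at most $2\tau_n$. Under this independent selection, the leakage is at most the average of the local leakages, and $\chi_j(p)>0$ implies $j=0$ or $p\in O_j$. By (\ref{loc}), for all large $n$, the leakage is at most $\epsilon+3\eta$ for every $p$, and the distortion is at most $D_p(\lambda,\epsilon)+4\eta$ on $\mathcal K$.

Letting $\eta$ decrease to zero and $\mathcal K$ exhaust the regular set, slowly enough with $n$, proves Theorem 2 i).

\section{Proof of Theorem 2: converse}\label{appC}

Take any $\epsilon$-private scheme, and draw $p\sim\pi$. Regard $\xi_n$ as an element of the compact space $\bar\R^{kr}$. Along a subsequence,
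\begin{equation*}
(p,\W_n,\xi_n,\sigma_n,\Delta_n,H_n,\tilde Z_n)\Rightarrow(p,\W,\xi,\sigma,\Delta,H,\tilde Z).
\end{equation*}

We first show that, given $p$, the triple $(\W,\xi,\sigma)$ is almost surely a design. Lemma 3 i) gives the law of $\sigma$. We have $\mathbf L\xi_n=\sigma_n$, and
\begin{equation*}
\xi_n/\sqrt n-\sum_yp(y)\w_{n,y}\otimes\bv_y\to\mathbf 0
\end{equation*}
in probability, where $\w_{n,y}$ are the columns of $\W_n$. In a Skorokhod representation, these two relations give (\ref{design}) at every outcome with $\xi\neq\infty$.

We next identify the noise. The tuple $(\hat p_S,\W_n,\xi_n,\sigma_n)$ is a function of $(S,Y^n,U^n)$, and $\hat p_S\to p$ in probability. The output $U^n$ is independent of $p$ given $(S,Y^n)$. Let $\varphi_p$ be the characteristic function of the Gaussian vector $\Delta$ of Lemma 3. By Lemma 3 ii),
\begin{equation*}
\E[e^{\mathrm i\langle\mathbf t,\Delta_n\rangle}|S,Y^n,U^n]\to\varphi_p(\mathbf t)
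\end{equation*}
in probability. Hence, for every bounded continuous $g$,
\begin{equation*}
\E\big[g(p,\W,\xi,\sigma)e^{\mathrm i\langle\mathbf t,\Delta\rangle}\big]=\E\big[g(p,\W,\xi,\sigma)\varphi_p(\mathbf t)\big].
\end{equation*}
Thus, given $p$, the limit $\Delta$ has the Gaussian law of Lemma 3 and is independent of $(\W,\xi,\sigma)$. The argument for Fact 1, with $p$ included in the conditioning, shows that $H\sim\N(0,\F(\W))$ and $\tilde Z\sim\N(0,\Gm(\w))$ given $(p,\W,\xi,\sigma,\Delta)$. By (\ref{dec}) and (\ref{err}),
\begin{equation*}
(p,\mathbf c/n,Z_n)\Rightarrow(p,\w,\xi+G),\qquad(p,\mathbf c/n,\tilde Z_n)\Rightarrow(p,\w,G_0),
\end{equation*}
with $G$ and $G_0$ as in Definition 2.

Let $\alpha(p)\geq0$ be continuous, and let $f$ be as in (\ref{dual}). By (\ref{dpi}) and $\epsilon$-privacy,
\begin{equation*}
\E\big[\alpha(p)\big(f(\w,\xi+G)-f(\w,G_0)\big)\big]\leq\epsilon\,\E[\alpha(p)].
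\end{equation*}
The domain of $f$ is compact and metrizable, so a countable family of functions $f$ suffices in (\ref{dual}). Since $\alpha$ is arbitrary, the conditional design has leakage at most $\epsilon$ for almost every $p$. Therefore $\E[d_p(\W)|p]\geq D_p(\lambda,\epsilon)$ almost everywhere.

Finally, along the subsequence, $\int\alpha\,\bar d_n\,d\pi\to\E[\alpha(p)d_p(\W)]$. The reverse Fatou lemma gives
\begin{equation*}
\int\alpha\,\limsup_n\bar d_n\,d\pi\geq\E[\alpha(p)d_p(\W)]
\end{equation*}
for every continuous $\alpha\geq0$. Hence $\limsup_n\bar d_n(p)\geq\E[d_p(\W)|p]\geq D_p(\lambda,\epsilon)$ for almost every $p$. This proves Theorem 2 ii).

\end{document}
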